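\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\fd}{\partial_t^{\beta}}
\newcommand{\cE}{\mathcal{E}_\beta}
\newcommand{\ub}{u_\beta}
\newcommand{\oF}{\overline F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf Prophet inequalities for the Hopf-Lax formula with Caputo time derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging the Hopf-Lax formula over an inverse $\beta$-stable subordinator gives a function $\ub$ which is in general only a subsolution of the Hamilton-Jacobi equation with Caputo derivative of order $\beta$. We study how far it can be from the viscosity solution $v$, over the class of convex superlinear Hamiltonians with minimum zero. For Lipschitz data $g$ in dimension at least two, the best constant in the estimate of $v-\ub$ is the Gini index of the Mittag-Leffler law. For convex Lipschitz data in any dimension, $0.745\,(g-\ub)\le g-v\le g-\ub$. The best factor valid for all $\beta$ is the Hill-Kertz constant of optimal stopping theory, and the worst relative error for these data is of exact order $1-\beta$.
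\end{abstract}
\begin{description}
\item[{\bf AMS subject classification}:] 35R11, 35F21, 49L25, 60G40.
\item[{\bf Keywords}:] Caputo derivative, Hopf-Lax formula, inverse subordinator, prophet inequality, Hill-Kertz constant.
\end{description}

\section{Introduction}
A linear evolution equation with a Caputo time derivative can be solved by evaluating the solution of the classical equation at a random time and taking the mean \cite{baz,ms}. For nonlinear equations the same recipe still produces an explicit function, but in general not the solution. This paper measures the error in the case of convex Hamilton-Jacobi equations.

Let $H$ be convex and superlinear, with Legendre transform $L$, let $g$ be Lipschitz continuous, and set $Q=\R^d\times(0,\infty)$. The viscosity solution of $\pd_r u+H(Du)=0$, $u(\cdot,0)=g$, is
\begin{equation}\label{HL}
u(x,r)=\min_{q\in\R^d}\{rL(q)+g(x-rq)\},
\end{equation}
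see \cite{ev}. For $\beta\in(0,1)$, let $v$ be the viscosity solution \cite{gn,ty} of
\begin{equation}\label{HJf}
\left\{\begin{array}{ll}
\fd v+H(Dv)=0 & \text{in } Q,\\[3pt]
v(\cdot,0)=g & \text{in }\R^d,
\end{array}\right.
\qquad
\fd v(x,t)=\frac1{\Gamma(1-\beta)}\int_0^t\frac{\pd_\tau v(x,\tau)}{(t-\tau)^\beta}\,d\tau .
\end{equation}
Camilli, De Maio and Iacomini \cite{cdi} associated with \eqref{HJf} the formula
\begin{equation}\label{HLf}
\ub(x,t)=\E\big[u(x,E_t)\big],
\end{equation}
where $E_t$ is the inverse of a $\beta$-stable subordinator. They showed that $\ub$ is a subsolution, and left open whether $\ub=v$. A variant of the subsolution property is given in \cite{dd}.

In \eqref{HLf} the velocity is chosen with knowledge of $E_t$. Thus $\ub$ is the cost paid by a \emph{prophet}, who is told in advance how long the motion will last, whereas dynamic programming for time-changed systems concerns adapted controls (see \cite{zc}). One should therefore not expect $\ub=v$. We ask instead: \emph{how much can this foresight be worth?}

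Adding a constant to $H$ changes $v$ and $\ub$ by the same function of $t$, so we normalize $\min H=0$. Let $M$ be the essential supremum of $H(Dg)$. Our first answer is
\begin{equation}\label{intro1}
0\le v-\ub\le \gamma_\beta\,\frac{Mt^\beta}{\Gamma(1+\beta)},
\qquad
\gamma_\beta=1-\frac1\pi\int_0^{\pi/2}\frac{(2\cos\theta)^\beta}{\cos\beta\theta}\,d\theta .
\end{equation}
The number $\gamma_\beta$ is the Gini index of $E_1$. It tends to $1/2$ as $\beta\to0$, equals $\sqrt2-1$ at $\beta=1/2$, and is equivalent to $(1-\beta)\log\frac1{1-\beta}$ as $\beta\to1$. It is the best constant for every $\beta$ and every $d\ge2$ (Theorems \ref{add} and \ref{sharp1}).

In the extremal examples $g-v$ is negligible compared with $g-\ub$ at the point considered: almost all the evolution predicted by \eqref{HLf} is due to foresight. Our second answer is that this cannot happen if $g$ is convex. Let $\kappa=0.745\ldots$ be the root in $(0,1)$ of
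\begin{equation}\label{kertz}
\int_0^1\frac{dy}{\kappa^{-1}-1+y(1-\log y)}=1 .
\end{equation}
For convex Lipschitz $g$, in every dimension and for every $\beta$,
\begin{equation}\label{intro2}
\kappa\,(g-\ub)\le g-v\le g-\ub .
\end{equation}
More precisely, the best factor $c_\beta$ for a given order satisfies
\[
\inf_{0<\beta<1}c_\beta=\lim_{\beta\to0}c_\beta=\kappa,
\qquad
\frac{1-\beta}5\le 1-c_\beta\le 7(1-\beta)
\]
(Theorems \ref{mult}, \ref{nearone} and \ref{sharp2}). Hence convexity also removes the logarithm in \eqref{intro1}. Optimality always refers to the whole class of Hamiltonians. We do not determine $c_\beta$ at a fixed $\beta$, nor the best constant in \eqref{intro1} for $d=1$.

The number $\kappa$ was found by Hill and Kertz \cite{hk,ke}, in the comparison between the optimal stopping value and the expected maximum of nonnegative i.i.d.\ variables; see \cite{cor} for the sharp inequality. Its appearance here has a reason. As $\beta\to0$ the law of $E_1$ becomes exponential, and the scalar allocation problem behind \eqref{intro2} becomes, after a change of variable, the Poisson limit of that stopping problem. We borrow two ideas from this literature: a strategy that reproduces a fixed fraction of the law of the prophet's choice \cite{cor}, and an extremal example built from Kertz's equation \cite{ke,liu}. Random horizons have been studied for discrete selection problems under ageing assumptions \cite{ali,gms}, and for online resource allocation \cite{bkk}. On the analytic side, stability of \eqref{HJf} with respect to $\beta$ is proved in \cite{gn}, and conservation laws with memory are compared with their local limit in \cite{cgl}. We know of no earlier optimal estimate of $v-\ub$, and of no estimate of the relative error.

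Section \ref{sec:prel} collects the facts we need on $E_t$ and on \eqref{HJf}. The estimates are proved in Section \ref{sec:est}, and Section \ref{sec:ex} contains the examples showing their optimality.

\section{The subordinator process and the fractional equation}\label{sec:prel}
Let $D_r$ be the subordinator with $\E e^{-\lambda D_r}=e^{-r\lambda^\beta}$, and $E_t=\inf\{r>0:D_r>t\}$. We use the following standard facts \cite{ms}. We have $\PP(E_t>r)=\PP(D_r\le t)$, and $E_t$ has the same law as $t^\beta E_1$ and as $(t/D_1)^\beta$. Its density $\cE(\cdot,t)$ is continuous and positive on $(0,\infty)$, and
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda t}\cE(r,t)\,dt=\lambda^{\beta-1}e^{-r\lambda^\beta},
\qquad
\E[E_1^z]=\frac{\Gamma(1+z)}{\Gamma(1+\beta z)}\quad(\operatorname{Re}z\ge0).
\end{equation}
We write
\[
m(t)=\E[E_t]=\frac{t^\beta}{\Gamma(1+\beta)},\qquad \Lambda_t(r)=\E[(r-E_t)^+]\quad(r\in\R).
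\]

\begin{lemma}\label{chain}
Let $f$ be Lipschitz on $[0,\infty)$ and $\psi(s,t)=\E f(s+E_t)$. Then $\psi$ is $C^1$ on $[0,\infty)\times(0,\infty)$, $|\pd_t\psi|\le Ct^{\beta-1}$, and
\[
\fd\psi=\pd_s\psi=\E f'(s+E_t).
\]
In particular $\fd m=1$ and $\fd\Lambda_t(r)=-\Lambda_t'(r)$, the prime denoting the derivative in $r$.
\end{lemma}
\begin{proof}
Since $E_1$ has a density, $\pd_s\psi=\E f'(s+t^\beta E_1)$ and $\pd_t\psi=\beta t^{\beta-1}\E[E_1f'(s+t^\beta E_1)]$. These functions are continuous, because translations and dilations act continuously on $L^1$. Put $f_s=f(s+\cdot)$. By \eqref{laplace}, the Laplace transform of $\fd\psi(s,\cdot)$ is
\[
\lambda^{\beta-1}\big(\lambda^\beta\widehat{f_s}(\lambda^\beta)-f_s(0)\big)=\lambda^{\beta-1}\widehat{f_s'}(\lambda^\beta),
\]
which is also the transform of $t\mapsto\E f_s'(E_t)$.
\end{proof}

The next lemma says that $E_t$ has increasing failure rate on average. It is due to Esary, Marshall and Proschan \cite{emp}, and we recall the short argument.

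\begin{lemma}\label{ifra}
For $t>0$, the function $r\mapsto\PP(E_t>r)^{1/r}$ is nonincreasing.
\end{lemma}
\begin{proof}
Fix $h>0$ and let $F_k(t)=\PP(D_{kh}\le t)$. The inequality $F_k^{(k-1)/k}\le F_{k-1}$ on $(0,\infty)$ is trivial for $k=1$. If it holds for $k$, then
\[
F_{k+1}(t)=\int_0^tF_k(t-y)\,dF_1(y)\le F_k(t)^{1/k}\int_0^tF_{k-1}(t-y)\,dF_1(y)=F_k(t)^{1+1/k},
\]
so it holds for $k+1$. This proves the claim on $\{h,2h,\dots\}$ for every $h$, and we conclude by continuity.
\end{proof}

From now on we assume that
\begin{gather}
H:\R^d\to\R\ \text{ is convex},\qquad \lim_{|p|\to\infty}H(p)/|p|=+\infty,\qquad \min H=0,\label{hypH}\\
g:\R^d\to\R\ \text{ is Lipschitz continuous, with constant }L_g,\label{hypg}
\end{gather}
and we set $M=\operatorname{ess\,sup}H(Dg)$. Then $L$ is finite, convex and superlinear, and $L(0)=0$. The function $u$ is Lipschitz, nonincreasing in $r$, and solves its equation a.e.

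A \emph{test function} on $S_T=\R^d\times[0,T]$ is a continuous function $\varphi$, of class $C^1$ for $t>0$, with $\pd_t\varphi(x,\cdot)\in L^1(0,T)$ for all $x$. Throughout, $v$ is a continuous viscosity solution of \eqref{HJf}, in the sense of \cite{gn}, such that $v-g$ is bounded on every $S_T$. We use only this consequence of the definition: if $v-\varphi$ attains its maximum (resp.\ minimum) over $S_T$ at a point with $t>0$, then $\fd\varphi+H(D\varphi)\le0$ (resp.\ $\ge0$) at that point.

Existence and uniqueness are proved in \cite{gn} for periodic data; see \cite{ty} for the whole space. The periodic solutions are Lipschitz in $x$ and $\beta$-H\"older in $t$ \cite[Section 6]{gn}, with constants which for \eqref{HJf} are controlled by $H$, $\beta$, $T$ and $L_g$. For a general $g$ as in \eqref{hypg}, a solution is therefore obtained from equi-Lipschitz periodic approximations of $g$ with growing periods, by compactness and stability. Uniqueness plays no role below.

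\begin{definition}
A function $w\in C(S_T)$ is an \emph{a.e.\ subsolution} of \eqref{HJf} on $S_T$ if:
\begin{itemize}
\item $w$ is Lipschitz in $x$, uniformly in $t$;
\item $w(x,\cdot)\in C^1((0,T])$ for all $x$ and, for some $\alpha>0$, $|\pd_tw|\le Ct^{\alpha-1}$ locally uniformly in $x$;
\item $w-g$ is bounded above, $w(\cdot,0)\le g$, and $\fd w+H(Dw)\le0$ a.e.
\end{itemize}
\end{definition}

\begin{lemma}\label{comp}
\begin{enumerate}
\item[(i)] Every a.e.\ subsolution $w$ on $S_T$ satisfies $w\le v$.
\item[(ii)] Let $w$ be a test function on $S_T$ with $w-g$ and $Dw$ bounded. If $w(\cdot,0)\ge g$ and $\fd w+H(Dw)\ge0$ for $t>0$, then $v\le w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The mollification $w^\e$ of $w$ in the variable $x$ is a test function. By Jensen's inequality and continuity, $\fd w^\e+H(Dw^\e)\le0$ at every point with $t>0$. For $\eta,\theta>0$ let $\varphi=w^\e-\eta m(t)-\theta\sqrt{1+|x|^2}$. Then $v-\varphi$ attains its minimum over $S_T$. If $\theta$ is small with respect to $\eta$, we have $\fd\varphi+H(D\varphi)\le-\eta+C\theta<0$. Hence the minimum is attained at $t=0$, and it is at least $-C\e$. Let $\theta$, $\eta$, $\e$ tend to $0$ in this order.

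(ii) Argue in the same way with the maximum of $v-w-\eta m(t)-\theta\sqrt{1+|x|^2}$.
\end{proof}

\begin{proposition}\label{lower}
We have $\ub\le v$ in $Q$.
\end{proposition}
\begin{proof}
For a.e.\ $x$, the function $u$ is differentiable and satisfies its equation at $(x,r)$ for a.e.\ $r$. For such $x$, Lemma \ref{chain} gives
\begin{equation}\label{jensen}
\fd\ub+H(D\ub)=H\big(\E[Du(x,E_t)]\big)-\E\big[H(Du(x,E_t))\big]\le0 .
\end{equation}
Thus Lemma \ref{comp}(i) applies.
\end{proof}

\begin{remark}\rm
Let $H(p)=|p|^2$ and let $g$ be bounded. Equality a.e.\ in \eqref{jensen} forces $Du$ to be independent of $r$, so $u(x,r)-g(x)$ depends only on $r$. As $u(x,r)\to\inf g$ when $r\to\infty$, this happens only for constant $g$. So $\ub$ is in general not an a.e.\ solution, contrary to the last assertion of Proposition 3.2 in the 2018 preprint of \cite{cdi}.
\end{remark}

Upper bounds for $v$ will come from deterministic paths, chosen with no information on $E_t$. Barriers built along curves also appear in \cite{lty}.

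\begin{proposition}\label{path}
Let $x\in\R^d$ and let $a:[0,\infty)\to\R^d$ be bounded and measurable. Set
\[
\xi(s)=x-\int_0^sa(\tau)\,d\tau,\qquad f(s)=\int_0^sL(a(\tau))\,d\tau+g(\xi(s)).
\]
Then $v(x,T)\le\E f(E_T)$ for all $T>0$.
\end{proposition}
\begin{proof}
By approximation and dominated convergence, we may assume that $a$ is continuous. Let $\psi$ be as in Lemma \ref{chain}. On $\R^d\times[0,\infty)\times[0,T]$ consider
\[
\Phi(y,s,t)=v(y,t)+\int_0^sL(a)\,d\tau-\psi(s,t)-\frac{|y-\xi(s)|^2}{2\e}-\e s-2\e m(t).
\]
Since $v-g$ and $\psi-f$ are bounded, $\Phi$ has a maximum point $(y,s,t)$. Suppose that $t>0$, and let $p=(y-\xi(s))/\e$. The subsolution property of $v$ and Lemma \ref{chain} give $\pd_s\psi+2\e+H(p)\le0$. The right derivative of $\Phi$ in $s$ is nonpositive, so
\[
\pd_s\psi\ge L(a(s))-p\cdot a(s)-\e\ge-H(p)-\e .
\]
These two inequalities are incompatible. Hence $t=0$, and $\max\Phi\le\e L_g^2/2$. Evaluate $\Phi$ at $(x,0,T)$ and let $\e\to0$.
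\end{proof}

\section{The error of the Hopf-Lax formula}\label{sec:est}
In this section $x$ is fixed, $q_r$ is a minimizer in \eqref{HL}, and
\[
G(r)=g(x)-u(x,r).
\]
The function $G$ is Lipschitz and nondecreasing, with $G(0)=0$, and $g(x)-\ub(x,t)=\E G(E_t)$. Comparison with $q=0$ gives $L(q_r)\le L_g|q_r|$, so the $q_r$ are bounded.

\subsection{Lipschitz data}
\begin{theorem}\label{add}
Assume \eqref{hypH}--\eqref{hypg}. For all $(x,t)\in Q$,
\begin{equation}\label{chainineq}
\ub(x,t)\le v(x,t)\le\inf_{r\ge0}\{u(x,r)+M\Lambda_t(r)\}\le\ub(x,t)+\gamma_\beta M m(t).
\end{equation}
\end{theorem}
\begin{proof}
The first inequality is Proposition \ref{lower}. Since $Dg\cdot q\le L(q)+M$ a.e., we have $g(y)\le g(y-hq)+h(L(q)+M)$ for all $y$, $q$ and $h\ge0$. Fix $r>0$ and apply Proposition \ref{path} with $a=q_r$ on $[0,r]$ and $a=0$ afterwards. For $s\le r$,
\[
f(s)=sL(q_r)+g(x-sq_r)\le u(x,r)+M(r-s),
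\]
while $f(s)=u(x,r)$ for $s\ge r$. This gives the second inequality. For the third, integrate in $r$ against the law of $E_t$ and use Lemma \ref{gini} below.
\end{proof}

\begin{lemma}\label{gini}
Let $E_t'$ be an independent copy of $E_t$. With $\gamma_\beta$ as in \eqref{intro1},
\[
\E\Lambda_t(E_t)=\tfrac12\E|E_t-E_t'|=\gamma_\beta m(t).
\]
Moreover $\gamma_\beta=(1-\beta)\log\frac1{1-\beta}+O(1-\beta)$ as $\beta\to1$.
\end{lemma}
\begin{proof}
By scaling we take $t=1$. The first two quantities equal $m(1)-\E[E_1\wedge E_1']$. From the identity
\[
r\wedge s=\frac1{2\pi}\int_\R\frac{r^{1/2+iy}s^{1/2-iy}}{1/4+y^2}\,dy,
\]
from \eqref{laplace}, and from $|\Gamma(\frac32+iy)|^2=\pi(\frac14+y^2)/\cosh\pi y$, we get
\[
\E[E_1\wedge E_1']=\int_\R\frac{dy}{2\cosh(\pi y)\,|\Gamma(1+\beta/2+i\beta y)|^2}.
\]
Cauchy's beta integral \cite[5.12.5]{nist} gives
\[
\frac1{|\Gamma(1+\beta/2+i\beta y)|^2}=\frac2{\pi\Gamma(1+\beta)}\int_0^{\pi/2}(2\cos\theta)^\beta\cosh(2\beta\theta y)\,d\theta .
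\]
Since $\int_\R\cosh(2\beta\theta y)/\cosh(\pi y)\,dy=1/\cos\beta\theta$, we obtain $\E[E_1\wedge E_1']=(1-\gamma_\beta)m(1)$.

Now let $\e=1-\beta\to0$. We have $\int_0^{\pi/2}|(2\cos\theta)^{-\e}-1|\,d\theta=O(\e)$, and
\[
\frac{\cos\theta}{\cos\beta\theta}=\cos\e\theta-\tan(\beta\theta)\sin\e\theta\in[0,1].
\]
Hence $\gamma_\beta=\frac2\pi\int_0^{\pi/2}\tan(\beta\theta)\sin(\e\theta)\,d\theta+O(\e)$. As $(\frac\pi2-\theta)\tan\theta\le1$, replacing $\sin\e\theta$ by $\sin\frac{\e\pi}2$ costs another $O(\e)$. Finally, $\int_0^{\pi/2}\tan(\beta\theta)\,d\theta=-\beta^{-1}\log\sin\frac{\e\pi}2$.
\end{proof}

\subsection{Convex data}
When $g$ is convex, a single path can imitate the prophet for all horizons at once. It uses the velocities $q_r$ one after the other, in increasing order of $r$, following a schedule that depends only on $\beta$ and $t$.

\begin{theorem}\label{mult}
Assume \eqref{hypH}--\eqref{hypg} and let $g$ be convex. Then, for every $\beta\in(0,1)$,
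\[
\kappa\,(g-\ub)\le g-v\le g-\ub\qquad\text{in }Q.
\]
\end{theorem}
\begin{proof}
Only the first inequality remains to be proved. Fix $t>0$ and let $\oF(s)=\PP(E_t>s)$. Define $\sigma(r)$ by
\begin{equation}\label{sigma}
\E[E_t\wedge\sigma(r)]=\int_0^{\sigma(r)}\oF(s)\,ds=\kappa\,\E[E_t;\,E_t\le r].
\end{equation}
Then $\sigma$ is an increasing $C^1$ bijection from $(0,\infty)$ onto a bounded interval $(0,s_*)$, and
\begin{equation}\label{dsigma}
\oF(\sigma(r))\,\sigma'(r)=\kappa\, r\,\cE(r,t).
\end{equation}
Let $\rho=\sigma^{-1}$. By \eqref{dsigma} and Lemma \ref{budget} below,
\begin{equation}\label{mass}
\int_0^{s_*}\frac{d\tau}{\rho(\tau)}=\kappa\,\E\Big[\frac1{\oF(\sigma(E_t))}\Big]\le1 .
\end{equation}

Choose for $q_r$ the minimizer of least norm, which is a Borel function of $r$. We apply Proposition \ref{path} with $a(s)=q_{\rho(s)}$ for $0<s<s_*$ and $a=0$ afterwards. We can write
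\[
\xi(s)=\Big(1-\int_0^{s\wedge s_*}\frac{d\tau}{\rho}\Big)x+\int_0^{s\wedge s_*}(x-\rho\, q_\rho)\,\frac{d\tau}{\rho},\qquad\rho=\rho(\tau),
\]
and by \eqref{mass} this is a convex combination. Since $g$ is convex and $\rho L(q_\rho)+g(x-\rho q_\rho)=g(x)-G(\rho)$, it follows that
\[
f(s)\le g(x)-\int_0^{s\wedge s_*}\frac{G(\rho(\tau))}{\rho(\tau)}\,d\tau .
\]
Taking the mean at $s=E_t$ and using \eqref{dsigma} again, we conclude that
\[
g(x)-v(x,t)\ge\int_0^{s_*}\oF(\tau)\frac{G(\rho(\tau))}{\rho(\tau)}\,d\tau=\kappa\int_0^\infty G(r)\cE(r,t)\,dr. \qedhere
\]
\end{proof}

\begin{lemma}\label{budget}
The function $\sigma$ defined by \eqref{sigma} satisfies $\kappa\,\E[1/\oF(\sigma(E_t))]\le1$.
\end{lemma}
\begin{proof}
Let $\Theta=-\log\oF$. The variable $Z=\Theta(E_t)$ is exponential with mean one. By Lemma \ref{ifra}, $\Theta^{-1}(z)=zh(z)$ with $h$ nonincreasing. Given $z>0$, define $\zeta>0$ by $\E[Z\wedge\zeta]=\kappa\E[Z;Z\le z]$, that is,
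\[
e^{-\zeta}=1-\kappa+\kappa(1+z)e^{-z}.
\]
The variable $V=Z\wedge\zeta-\kappa Z\mathbf 1_{\{Z\le z\}}$ has mean zero and is nonnegative on $\{Z<\zeta\}$. Since $h(Z)\le h(Z\wedge\zeta)$,
\begin{align*}
\E[E_t\wedge\Theta^{-1}(\zeta)]-\kappa\E[E_t;Z\le z]&\ge\E[V\,h(Z\wedge\zeta)]\\
&=\E\big[V\big(h(Z\wedge\zeta)-h(\zeta)\big)\big]\ge0 .
\end{align*}
By \eqref{sigma}, this means that $\sigma(\Theta^{-1}(z))\le\Theta^{-1}(\zeta)$, or $\oF(\sigma(\Theta^{-1}(z)))\ge e^{-\zeta}$. Therefore
\[
\kappa\,\E\Big[\frac1{\oF(\sigma(E_t))}\Big]\le\int_0^\infty\frac{\kappa e^{-z}\,dz}{1-\kappa+\kappa(1+z)e^{-z}},
\]
and the substitution $y=e^{-z}$ turns the last integral into the one in \eqref{kertz}.
\end{proof}

For $\beta$ close to $1$ we use a supersolution in place of a fixed path.

\begin{theorem}\label{nearone}
Assume \eqref{hypH}--\eqref{hypg} and let $g$ be convex. Then
\[
v-\ub\le7(1-\beta)\,(g-\ub)\qquad\text{in }Q.
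\]
\end{theorem}
\begin{proof}
Let $\e=1-\beta$. By Theorem \ref{mult} we may assume $\e\le1/5$. Set $c=1/(1+7\e)$ and $w=(1-c)g+c\ub$. It is enough to prove that $v\le w$. We show that $w$ is a classical supersolution when $g\in C^1$. Lemma \ref{comp}(ii) then gives the result in general, because mollification with an even kernel produces convex $C^1$ data that lie above $g$ and converge to it uniformly.

The function $u$ is convex in $(x,r)$. At $(x,r)\in Q$ it is touched from above by the $C^1$ function $(x',r')\mapsto r'L(q_r)+g(x'-r'q_r)$. Hence $u\in C^1(Q)$, $w$ is a test function, $G$ is concave, and
\[
Du(x,r)=p_r:=Dg(x-rq_r),\qquad G'(r)=p_r\cdot q_r-L(q_r).
\]
Fix $t>0$ and let $\mu=\beta^{-\beta}\e^{-\e}t^\beta$. The convexity inequality $g(x-\mu q_\mu)\ge g(x-rq_r)+p_r\cdot(rq_r-\mu q_\mu)$ can be rewritten as
\[
\mu\big(p_r\cdot q_\mu-L(q_\mu)\big)\ge G(\mu)-G(r)+rG'(r).
\]
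It also holds for $r=0$, with $p_0=Dg(x)$. Since $Dw=(1-c)p_0+c\,\E[p_{E_t}]$, $\fd w=-c\,\E G'(E_t)$ and $H(Dw)\ge Dw\cdot q_\mu-L(q_\mu)$, we get
\[
\mu\big(\fd w+H(Dw)\big)\ge G(\mu)-c\,\E\big[G(E_t)+(\mu-E_t)G'(E_t)\big].
\]
The right-hand side is linear in $G$, and $G$ is a positive mixture of the functions $r\mapsto r\wedge k$, $0<k\le\infty$. So it suffices to check that it is nonnegative for these functions. This is clear for $k=\infty$. For finite $k$, we need
\[
\mu\,\PP(E_t<k)+k\,\PP(E_t>k)\le(1+7\e)(\mu\wedge k).
\]
This is trivial for $k=\mu$. Otherwise it follows from Lemma \ref{weak} below, with $y=k/\mu-1$ if $k>\mu$ and $y=\mu/k-1$ if $k<\mu$.
\end{proof}

\begin{lemma}\label{weak}
Let $\e=1-\beta\le1/5$ and $\mu=\beta^{-\beta}\e^{-\e}t^\beta$. For all $y>0$,
\[
\PP\big(E_t>(1+y)\mu\big)\le\frac{\e}{y},\qquad\PP\big(\mu>(1+y)E_t\big)\le\frac{7\e}y .
\]
\end{lemma}
\begin{proof}
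By Kanter's representation of the stable law \cite{ka}, $E_t/\mu$ is distributed as $Z^\e/B$, where
\[
B=\Big(\frac{\sin\beta U}{\beta\sin U}\Big)^{\beta}\Big(\frac{\sin\e U}{\e\sin U}\Big)^{\e},
\]
$U$ is uniform on $(0,\pi)$, and $Z$ is an independent exponential variable with mean one. By concavity of the sine, $B\ge1$. Hence $Z^\e/B\le1+\e Z$, and the first bound is Markov's inequality.

By the arithmetic-geometric mean inequality,
\[
B\le\frac{\sin\beta U+\sin\e U}{\sin U}=\cos\e U+\sin(\e U)\tan\frac U2\le1+\frac{2\pi\e}{\pi-U},
\]
so $\PP(B-1>s)\le2\e/s$ for all $s>0$. If $B>(1+y)Z^\e$, then either $Z^\e<(1+y)^{-1/2}$ or
\[
B-1>Z^\e\big(1+y-\sqrt{1+y}\big)\ge Z^\e y/2 .
\]
The first event has probability at most $(1+y)^{-1/(2\e)}\le2\e/y$. By independence, the second has probability at most $4\e\,\E[Z^{-\e}]/y$. We conclude since $\E[Z^{-\e}]=\Gamma(\beta)\le1/\beta\le5/4$.
\end{proof}

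\section{Optimality of the constants and examples}\label{sec:ex}

\subsection{One ray for each horizon}
We show that the middle inequality in \eqref{chainineq} is optimal for essentially every profile $r\mapsto u(x,r)$. In the example, the direction in which it is best to leave the origin depends on the horizon, and changing direction later is very expensive.

\begin{proposition}\label{rays}
Let $d\ge2$, $T>0$ and $0<\delta<R_0$. Let $G$ be nondecreasing and $1$-Lipschitz on $[0,\infty)$, constant on $[R_0,\infty)$, with $G(0)=0$. There exist $H$ and a bounded $g$ satisfying \eqref{hypH}--\eqref{hypg} such that $g(0)=0$, $M\le1+\delta$, and
\[
-G\le u(0,\cdot)\le-G+\delta,\qquad v(0,T)\ge\inf_{r\ge0}\{-G(r)+\Lambda_T(r)\}-\delta .
\]
\end{proposition}
\begin{proof}
Let $b=\sup_{r\ge0}\{G(r)-\Lambda_T(r)\}\ge0$. For $x\ne0$, write $e=x/|x|$, $R=R_0|x_1|/|x|$ and $\chi=\min\{|x|/\delta,1\}$. Define, for $0\le t\le T$,
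\begin{align*}
g_0(x)&=\chi\,\big[(R-|x|)^+-G(R)+\delta\big],\\
z(x,t)&=\chi\,\big[\Lambda_t(R-|x|)-G(R)+\delta+b\big]-b,
\end{align*}
with $g_0(0)=0$ and $z(0,t)=-b$. Then $z(\cdot,0)\le g_0$. Since $\chi|DR|\le R_0/\delta$, the functions $g_0$ and $z(\cdot,t)$ are bounded and have a common Lipschitz constant $\ell\ge1$.

Both square brackets are nonnegative for $|x|\le\delta$. Indeed $G(R)\le R$, and $\Lambda_t(R-|x|)\ge\Lambda_T(R)-\delta$ there. As $R$ is constant along rays, Lemma \ref{chain} gives, a.e.,
\begin{equation}\label{radial}
(-e\cdot Dg_0)^+\le1,\qquad(-e\cdot Dz)^+\le\chi\,\Lambda_t'(R-|x|)=-\fd z .
\end{equation}

Choose $N\ge\ell$ so large that $\eta=\ell^2/(2N)$ satisfies $\eta\le\delta$ and $\eta m(T)\le\delta$. Set
\[
H(p)=(|p|-N)^++\big((|p|-2N)^+\big)^2,
\]
\[
g=g_0-N(|x|\wedge R_0),\qquad w=z-N(|x|\wedge R_0)-\eta m(t).
\]
If $|p|\le\ell$, then $H(p)=0$ and $|p-Ne|\le2N$. Moreover $|p-Ne|\le(|p-Ne|^2+N^2)/(2N)$, whence
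\[
H(p-Ne)\le(-e\cdot p)^++\eta .
\]
Together with \eqref{radial}, this shows that $M\le1+\eta$ and that $w$ is an a.e.\ subsolution on $S_T$. By Lemma \ref{comp}, $v(0,T)\ge w(0,T)\ge-b-\delta$.

It remains to estimate $u(0,r)$. We have $L(q)=N|q|$ for $|q|\le1$, and $L(q)\ge N|q|+N(|q|-1)^+$ for all $q$. Also $g_0(y)\ge-G(|y|)$, because $G(R)\le G(|y|)+(R-|y|)^+$. Hence, for every $y$,
\[
rL(-y/r)+g(y)\ge-G(|y|)+N(|y|-r)^+\ge-G(r).
\]
For $\delta\le r\le R_0$, since $d\ge2$, there is a point $y$ with $|y|=R(y)=r$. It gives $u(0,r)\le Nr+g(y)=-G(r)+\delta$. The same bound holds for $r<\delta$ and for $r>R_0$, because $u(0,\cdot)$ is nonincreasing.
\end{proof}

\begin{theorem}\label{sharp1}
Let $d\ge2$, $\beta\in(0,1)$ and $T>0$. Over all $H$ and all bounded $g$ satisfying \eqref{hypH}--\eqref{hypg} for which the denominators are positive,
\[
\sup\frac{v(0,T)-\ub(0,T)}{M\,m(T)}=\gamma_\beta,\qquad\inf\frac{g(0)-v(0,T)}{g(0)-\ub(0,T)}=0 .
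\]
\end{theorem}
\begin{proof}
Theorem \ref{add} bounds the first ratio by $\gamma_\beta$, and gives $v\le g$ (take $r=0$). Apply Proposition \ref{rays} with $G(r)=\Lambda_T(r\wedge R_0)$. Then $v(0,T)\ge-\delta$ and $\ub(0,T)\le-\E G(E_T)+\delta$. By Lemma \ref{gini}, $\E G(E_T)\to\gamma_\beta m(T)>0$ as $R_0\to\infty$. Let $\delta\to0$ and $R_0\to\infty$.
\end{proof}

\begin{remark}\rm
The first inequality in \eqref{chainineq} is also optimal for each profile $G$ as in Proposition \ref{rays}. Take $H(p)=|p|+((|p|-1)^+)^2$ and $g(x)=-G(|x|)$. Then $M\le1$ and $u(0,\cdot)=-G$, and Proposition \ref{path} with a constant unit velocity gives $v(0,T)=\ub(0,T)$. So the error in \eqref{HLf} cannot be removed by another choice of kernel: no functional of $u(x,\cdot)$ that is continuous for the uniform norm represents $v(x,T)$ for all $H$ and $g$ when $d\ge2$.
\end{remark}

\subsection{A datum with one edge}
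Fix $d\ge1$. Let $c_\beta$ be the largest $c$ such that $c(g-\ub)\le g-v$ in $Q$ for all $H$ and all convex $g$ satisfying \eqref{hypH}--\eqref{hypg}. To bound it from above we only need multiples of $(-x_1)^+$ as data, with a Hamiltonian adapted to the desired profile.

\begin{lemma}\label{edge}
Let $n>1$, let $G\ge0$ be continuous on $[1/n,n]$, and set
\[
K(p)=\max_{1/n\le r\le n}\frac{(G(r)-p)^+}r,\qquad p\in\R .
\]
Let $W(x,t)=W_0(x)t^\alpha$, where $\alpha>0$, $W_0\in C^1([0,\infty))$, $W_0\ge0$, and $W_0'$ is nonnegative and bounded. If $\fd W\ge K(\pd_xW)$ on $[0,\infty)\times(0,T]$, then
\[
c_\beta\,\E[G(E_T);\,1/n\le E_T\le n]\le W(1,T).
\]
\end{lemma}
\begin{proof}
Let $e_1$ be the first coordinate vector. Take $A$ larger than $G$ and than $\pd_xW$ for $t\le T$, and let $\Sigma$ be the segment from $-Ae_1$ to $0$. Define
\[
H(p)=K(-p_1)+\operatorname{dist}(p,\Sigma)^2,\qquad g(x)=A(-x_1)^+ .
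\]
Since $H(-Ae_1)=0$, condition \eqref{hypH} holds. For $r\in[1/n,n]$ we have $H(p)\ge(G(r)+p_1)/r$, so $u(e_1,r)\le rL(e_1/r)+g(0)\le-G(r)$. For all other $r$, $u(e_1,r)\le g(e_1)=0$. Therefore $(g-\ub)(e_1,T)$ is at least the expectation in the statement.

The function $w=g-W(x_1^+,t)$ is an a.e.\ subsolution on $S_T$. Indeed, $H(Dw)=K(\pd_xW)$ for $x_1>0$, while for $x_1<0$ we have $H(Dw)=0$ and $\fd w=-\fd W(0,t)\le0$. By Lemma \ref{comp}, $(g-v)(e_1,T)\le W(1,T)$.
\end{proof}

\begin{theorem}\label{sharp2}
In every dimension,
\[
\inf_{0<\beta<1}c_\beta=\lim_{\beta\to0}c_\beta=\kappa,\qquad
1-7(1-\beta)\le c_\beta\le\sqrt{\frac{\beta}{\sin(\pi\beta/2)}}\le1-\frac{1-\beta}5 .
\]
\end{theorem}
\begin{proof}
The lower bounds on $c_\beta$ are Theorems \ref{mult} and \ref{nearone}.

We first prove that $\limsup_{\beta\to0}c_\beta\le\kappa$. Let $\lambda=\kappa^{-1}-1$ and $P(r)=\lambda+(1+r)e^{-r}$, so that $P(0)=1/\kappa$ and $P'=-re^{-r}$. Define
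\[
X(r)=\int_r^\infty\frac{e^{-z}}{P(z)}\,dz,\qquad I(r)=\int_r^\infty\frac{e^{-z}}{P(z)^2}\,dz,\qquad G(r)=\frac1{P(r)}+rI(r).
\]
By \eqref{kertz}, $X$ decreases from $1$ to $0$. Define $Y\in C^1([0,\infty))$ by $Y(X(r))=I(r)$, $Y(0)=0$, and $Y'=\kappa$ on $[1,\infty)$. Then $Y'(X(r))=1/P(r)\in[\kappa,1/\lambda]$.

We have $G'=I$, so $G$ is concave. Its tangent line at $r$ is $s\mapsto Y'(x)+sY(x)$ with $x=X(r)$. Hence $G(s)\le Y'(x)+sY(x)$ for all $s>0$ and $x\in(0,1]$. The inequality extends to $x=0$ by continuity and to $x>1$ by monotonicity. For every $n$, the function $K$ of Lemma \ref{edge} therefore satisfies
\begin{equation}\label{KY}
K(Y')\le Y\qquad\text{on }[0,\infty).
\end{equation}
Integrating the identity $(e^{-z}/P)'=-e^{-z}(\lambda+e^{-z})/P^2$, we find $G(0)=\kappa=\int_0^\infty e^{-z}(\lambda+e^{-z})P^{-2}dz$. It follows that
\begin{equation}\label{ratio}
\int_0^\infty G(r)e^{-r}dr=G(0)+\int_0^\infty\frac{e^{-z}(1-e^{-z})}{P(z)^2}\,dz=(1+\lambda)I(0)=\frac{Y(1)}\kappa .
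\end{equation}

Fix $n>1$ and $\delta>0$, and set
\[
B=\frac{K(0)}\delta,\qquad\alpha=\frac\beta{1+B},\qquad T^\beta=\frac{\Gamma(1+\alpha)}{\Gamma(1+\alpha-\beta)},\qquad\theta(t)=\Big(\frac tT\Big)^\alpha .
\]
Then $\fd\theta=(t/T)^{\alpha-\beta}=\theta^{-B}$. Let $W=(Y+\delta)\theta$. For $0<t\le T$, the convexity of $K$ and \eqref{KY} give
\[
K(\theta Y')\le\theta Y+(1-\theta)B\delta\le(Y+\delta)\big(1+B(1-\theta)\big)\le(Y+\delta)\theta^{-B}=\fd W .
\]
By Lemma \ref{edge}, $c_\beta\,\E[G(E_T);1/n\le E_T\le n]\le Y(1)+\delta$. As $\beta\to0$ we have $T^\beta\to1$, and $\E[E_T^k]\to k!$ for every integer $k\ge1$ by \eqref{laplace}. So $E_T$ converges in law to an exponential variable with mean one, and
\[
\Big(\limsup_{\beta\to0}c_\beta\Big)\int_{1/n}^nG(r)e^{-r}dr\le Y(1)+\delta .
\]
Letting $\delta\to0$ and $n\to\infty$, we obtain the claim from \eqref{ratio}.

For the upper bound at a fixed order, take $G(r)=\sqrt r$, so that $K(p)\le1/(4p)$ for $p>0$. The function
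\[
W=C\sqrt{x+\delta}\;t^{\beta/2},\qquad C^2=\frac{\Gamma(1-\beta/2)}{2\,\Gamma(1+\beta/2)},
\]
satisfies $\fd W=1/(4\pd_xW)$. Apply Lemma \ref{edge} with $T=1$, and let $\delta\to0$ and $n\to\infty$. This gives $c_\beta\,\E\sqrt{E_1}\le C$. By \eqref{laplace} and the reflection formula,
\[
c_\beta^2\le\frac2\pi\,\Gamma\Big(1-\frac\beta2\Big)\Gamma\Big(1+\frac\beta2\Big)=\frac\beta{\sin(\pi\beta/2)} .
\]
The square root of the last expression is log-convex, hence convex, on $[0,1]$. It equals $\sqrt{2/\pi}<4/5$ at $\beta=0$ and $1$ at $\beta=1$, which proves the last inequality.
\end{proof}

\end{document}
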